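# Noisy Straight-Through Training Reaches the Discrepancy Limit of Weight Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized networks are trained by computing a gradient, or a surrogate for one, at rounded weights and applying it to latent real weights. It has been unclear how well this solves the discrete training problem when the optimum cannot be found by rounding each weight separately. We prove that Gaussian gradient noise turns the method into a discrepancy minimization algorithm. For Lipschitz or smooth convex losses and any bit-width, the quantized iterates approach, at rate $T^{-1/2}$, an error floor within polylogarithmic factors of the limit set by hereditary discrepancy. For inputs with an incoherent power-law covariance and a typical teacher, they reach a constant multiple of the **global discrete optimum** in polynomial time. This holds for least squares and for a two-layer convolutional network with binary activations. The noise cannot be dropped: on a least-squares problem where our floor is polylogarithmic in the dimension $n$, noiseless training has average loss of order $n^2$ from every initialization.

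## 1. Introduction

Storing each weight of a neural network in a few bits makes inference cheap, but it turns training into the combinatorial problem

$$\min_{w} f(w)\quad\text{subject to}\quad w\in\mathcal Q, \tag{1}$$

where $\mathcal Q\subset\mathbb R^n$ is a finite grid. The standard method is

$$w^t=\mathrm{proj}_{\mathcal Q}(y^t),\qquad y^{t+1}=y^t-\eta_t g^t. \tag{QUANT}$$

Here $g^t$ is a gradient of the loss at $w^t$. If activations are also quantized, it is a *coarse gradient* supplied by a straight-through estimator (Bengio et al., 2013; Yin et al., 2019).

Long, Yin and Xin (2020) analyzed QUANT for a one-hidden-layer network with isotropic Gaussian inputs. They proved that the optimum of (1) is visited infinitely often if the teacher is nearly quantized. They also noted that, for smooth and strongly convex losses, it was not known whether the optimum can be reached.

Isotropy removes the combinatorial difficulty of (1), because the optimum is then the projection of the teacher. With correlated inputs, the rounding errors of different weights must be made to cancel. This is NP-hard in general, and the projected teacher can be far from optimal. We ask whether straight-through training can find such cancellations, and we show that it does once noise is added:

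$$w^t=\mathrm{proj}_{\mathcal Q}(y^t),\qquad y^{t+1}=y^t-\eta\,(g^t+\nu\xi^t),\qquad \xi^t\sim\mathcal N(0,I). \tag{N-QUANT}$$

### 1.1 Related works

QUANT originates in BinaryConnect (Courbariaux et al., 2015). For convex losses, Li et al. (2017) and Lin et al. (2020) obtained error floors governed by the Euclidean length of the compression error. Bai et al. (2019) and Dockhorn et al. (2021) identified the method with dual averaging, whose potential function we use. Eamaz (2027) bounded the average excess loss of one quantized layer by a sharp multiple of the squared grid spacing, and exhibited a run that stays at the highest loss. Jeong et al. (2025) proved finite-sample recovery of a binary teacher from isotropic Gaussian data. Li, Ma and Cui (2026) showed that gradients at quantized weights are biased toward a low-loss basin.

Cancellation of rounding errors is better understood for post-training methods. Chee et al. (2023) bounded the error of GPTQ (Frantar et al., 2023) by a multiple of $(\operatorname{tr}H^{1/2})^2/n$ for an incoherent Hessian $H$. Lybrand and Saab (2021) and Chee et al. (2025) connected quantization with discrepancy theory.

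In that theory, rounding error is controlled by hereditary discrepancy (Lovász et al., 1986). Spencer's (1985) theorem was made algorithmic by Bansal (2010), Lovett and Meka (2012), and Eldan and Singh (2018). Dadush et al. (2018) treated general norms, and Dadush et al. (2022) obtained colorings from covers by cubes. These algorithms fix coordinates in stages and give bounds with fewer logarithms than ours.

Random-walk perturbations were used in online learning by Devroye et al. (2013), against losses that do not depend on the player's current action. In training, $g^t$ is computed from $w^t$, and this dependence is the main difficulty.

### 1.2 Main contributions

We prove one inequality for N-QUANT that holds for arbitrary bounded coarse gradients (Theorem 1). It has three consequences.

1. For convex losses, the error floor matches the hereditary discrepancy bound up to polylogarithmic factors (Theorem 2, Proposition 1).
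2. For the network of Long, Yin and Xin, we get a polynomial-time guarantee for real-valued teachers and symmetric log-concave inputs with any covariance (Theorem 3).
3. For power-law covariances, N-QUANT solves (1) within a constant factor (Corollary 1).

We also show that noiseless QUANT can behave like the worst unbiased rounding (Proposition 2). To our knowledge, these are the first discrepancy-type guarantees for straight-through training on general losses.

**Organization.** Section 2 gives the setup and Section 3 the results. Section 4 outlines the proof of Theorem 1. Complete proofs are in the appendix.

## 2. Preliminaries

Throughout, $C$ denotes universal constants, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_H^2=x^\top Hx$ for $H\succ0$.

### 2.1 Problem Setup

Let $\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_n$. Each $\mathcal Q_j\subset\mathbb R$ is finite and nonempty, and its consecutive points are at most $\Delta$ apart. This covers binary, ternary and non-uniform formats with fixed scales.

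> **Algorithm 1.** Input: $\bar y\in\mathbb R^n$, a horizon $T$, and $\eta,\nu>0$ with $\sigma:=\eta\nu\le\Delta$.
> Draw $y^0\sim\mathcal N(\bar y,\Delta^2I)$ and run N-QUANT for $T$ steps.
> Output $w^\tau$, where $\tau$ is uniform on $\{0,\dots,T-1\}$ and independent of the run.

Thus $\mathbb Ef(w^\tau)$ is the expected time-averaged loss of the quantized iterates. We always assume:

1. $\|g^t\|_\infty\le\nu$.
2. $\xi^t$ is independent of $(y^0,g^0,\dots,g^t,\xi^0,\dots,\xi^{t-1})$.

Let $D=\max_{p\in\operatorname{conv}\mathcal Q}\|\bar y-p\|$, and define the optimization error

$$\mathcal E=n\eta\nu^2+\frac{D^2+n\Delta^2}{\eta T}.$$

For $T\ge1+D^2/(n\Delta^2)$, the minimizing $\eta$ satisfies $\eta\nu\le\Delta$ and gives

$$\mathcal E=2\nu\sqrt{n(D^2+n\Delta^2)/T}. \tag{2}$$

Our benchmark is $f_{\min}=\min_{\operatorname{conv}\mathcal Q}f$, which is at most the optimum of (1).

### 2.2 Characterization of the Unavoidable Error

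Let $G\ne\{0\}$ be a compact, convex, origin-symmetric subset of $\mathbb R^n$, thought of as the set of possible gradients. Write $\|g\|_G=\inf\{r>0:g\in rG\}$. Its hereditary discrepancy is

$$\operatorname{herdisc}(G)=\max_{S\subseteq[n]}\ \min_{\chi\in\{\pm1\}^S}\ \max_{g\in G}\ \sum_{j\in S}\chi_jg_j .$$

We call $f$ *$H$-smooth* if $f(b)\le f(a)+\langle\nabla f(a),b-a\rangle+\frac12\|b-a\|_H^2$ for all $a,b\in\mathbb R^n$. The corresponding set is $G_H=\{g:\|g\|_{H^{-1}}\le1\}$.

**Lemma 1.** *For every $G$ there are a grid and a convex loss with subgradients in $G$ such that $\min_{\mathcal Q}f-f_{\min}=\frac\Delta2\operatorname{herdisc}(G)$. For every $H$ there are a grid and a convex $H$-smooth loss for which this gap is $\frac{\Delta^2}8\operatorname{herdisc}(G_H)^2$.*

So no algorithm can guarantee a smaller floor above $f_{\min}$ on all grids of spacing at most $\Delta$.

Our upper bounds use a related quantity. Let $N(G,\varepsilon)$ be the least number of closed $\ell_\infty$-balls of radius $\varepsilon$ that cover $G$, and put

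$$\Gamma(G)=\left(\int_0^\infty\big(\varepsilon\log N(G,\varepsilon)\big)^{1/3}\,\frac{d\varepsilon}{\varepsilon}\right)^3,\qquad \Gamma(H)=\Gamma(G_H).$$

Write $M=\max_{g\in G}\|g\|_\infty$. Then $N(G,\varepsilon)\le\lceil M/\varepsilon\rceil^n$ and $N(G,M/2)\ge2$, so $0<\Gamma(G)<\infty$.

### 2.3 Coarse Gradient

The network of Long, Yin and Xin maps patches $Z_1,\dots,Z_m\in\mathbb R^n$ to

$$h(Z;w)=\sum_{i=1}^m v_i\mathbf 1\{\langle Z_i,w\rangle>0\},$$

where $v\neq0$ is fixed. For a teacher $w^*\ne0$, the loss and the coarse gradient of the ReLU estimator are

$$f(w)=\tfrac12\mathbb E\big(h(Z;w)-h(Z;w^*)\big)^2, \tag{3}$$

$$\tilde\nabla f(w)=\mathbb E\Big[\big(h(Z;w)-h(Z;w^*)\big)\sum_i v_i\mathbf 1\{\langle Z_i,w\rangle>0\}Z_i\Big].$$

We let the patches be independent copies of a vector $x$ that has an origin-symmetric log-concave density and covariance $H$.

**Lemma 2.** *Let $w\neq0$, $P=P(w)=\mathbb P(\langle x,w\rangle>0\ge\langle x,w^*\rangle)$ and $g=\tilde\nabla f(w)$. Then $f(w)=\|v\|^2P$, $\ \|g\|_\infty\le\|v\|^2\max_j\sqrt{H_{jj}}$, and*

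$$\langle g,w-w^*\rangle\ge\tfrac14\|v\|^2\|w^*\|_HP^2,\qquad \|g\|_{H^{-1}}\le C\|v\|^2P\log(2/P).$$

*For Gaussian $x$, the logarithm can be omitted, and $2\pi P$ is the angle between $H^{1/2}w$ and $H^{1/2}w^*$.*

### 2.4 Weight Quantization Step

The projection applies to coordinate $j$ the nearest-point map $q_j$ of $\mathcal Q_j$, with ties rounded up. Let $\mu_j$ be the measure that puts at each jump of $q_j$ a mass equal to the size of the jump. With $\varphi_s$ the density of $\mathcal N(0,s)$, define

$$F_s(y)=\sum_{j=1}^n(\mu_j*\varphi_s)(y_j).$$

This measures how crowded the rounding thresholds are by latent weights, at resolution $\sqrt s$.

**Lemma 3.** *Each summand of $F_s$ lies in $[0,1+\Delta/\sqrt s]$. If $\delta>0$ and $\|a\|_\infty\le\delta\sqrt s$, then $F_s(y+a)\le e^\delta F_{(1+\delta)s}(y)$.*

## 3. Main Results

In the first theorem, $g^t$ need not be the gradient of any function. It may be chosen by an adversary who sees $y^t$.

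**Theorem 1.** *Let $G$ be as in Section 2.2, let $g^\circ\in\mathbb R^n$ be fixed, and suppose $\mathbb E\|g^\tau-g^\circ\|_G^2\le R^2$. Then for every $p\in\operatorname{conv}\mathcal Q$,*

$$\mathbb E\langle g^\tau,w^\tau-p\rangle\le C\big(\Delta\,\Gamma(G)\,R+\mathcal E\big).$$

The algorithm does not know $G$. For convex losses we obtain the following, where conditional means are taken given the run up to $y^t$.

**Theorem 2.** *Let $f:\mathbb R^n\to\mathbb R$ be convex.*

*(a) If $g^t\in G$ and its conditional mean is a subgradient of $f$ at $w^t$, then*

$$\mathbb Ef(w^\tau)\le f_{\min}+C\big(\Delta\Gamma(G)+\mathcal E\big).$$

*(b) If $f$ is $H$-smooth, $g^t$ has conditional mean $\nabla f(w^t)$, and $\mathbb E\|g^t-\nabla f(w^t)\|_{H^{-1}}^2\le V^2$, then*

$$\mathbb Ef(w^\tau)\le f_{\min}+C\big(\Delta^2\Gamma(H)^2+\mathcal E\big)+V^2/2 .$$

Call $H$ *$A$-incoherent* if it has an orthonormal eigenbasis whose entries have squares at most $A/n$. The covariance of a stationary periodic signal is $2$-incoherent, by the real Fourier basis. Call $H$ an *$(a,A)$-power law* if it is $A$-incoherent and its decreasing eigenvalues satisfy $A^{-1}i^{-a}\le\lambda_i\le Ai^{-a}$.

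**Proposition 1.**

1. *For every $G$, $\ \Gamma(G)\le C\log^5(2n)\operatorname{herdisc}(G)$.*
2. *If $G=\operatorname{conv}\{\pm a_1,\dots,\pm a_n\}$ with $a_i\in[-1,1]^n$, then $\Gamma(G)\le C\sqrt n$.*
3. *If $H$ is $A$-incoherent, then $\Gamma(H)^2\le CA\log^7(2n)\,(\operatorname{tr}H^{1/2})^2/n$.*
4. *If $H$ is an $(a,A)$-power law with $0\le a<2$, then $\Gamma(H)^2\le C_aA^2n^{1-a}$.*

By part 1 and Lemma 1, the floors $\Delta\Gamma(G)$ and $\Delta^2\Gamma(H)^2$ are optimal up to polylogarithmic factors, for every $G$ and every $H$. Part 3 recovers the GPTQ bound up to logarithms, even at one bit.

**Remark 1.** Take $\mathcal Q=\{\pm1\}^n$ and $f(w)=\max_i|\langle a_i,w\rangle|$, with $\bar y=0$, $\nu=1$, $\eta=n^{-1/2}$ and $T=n$. Part 2 gives $\mathbb Ef(w^\tau)\le C\sqrt n$. So $n$ steps of N-QUANT prove Spencer's theorem, up to the constant, without partial colorings.

Next we quantize the activations too. The loss (3) is scale invariant, so any teacher can be scaled into $\operatorname{conv}\mathcal Q$ when that box has the origin in its interior.

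**Theorem 3.** *Consider the loss (3) with $g^t=\tilde\nabla f(w^t)$, $\ 0\notin\mathcal Q$ and $w^*\in\operatorname{conv}\mathcal Q$. Let $\beta\ge\Delta\Gamma(H)/\|w^*\|_H$, and suppose $\mathcal E\le\|v\|^2\|w^*\|_H\beta^2$. Then*

$$\mathbb Ef(w^\tau)\le C\|v\|^2\beta\log(2+1/\beta).$$

*For Gaussian patches, $\mathbb Ef(w^\tau)\le C\|v\|^2\beta$.*

For power laws, these bounds match the optimum of the instance itself.

**Corollary 1.** *Let $H$ be an $(a,A)$-power law with $0\le a<2$. Let each $\mathcal Q_j$ be the symmetric uniform grid with spacing $\Delta$ and an even number $J$ of levels, and draw $w^*$ uniformly from $\operatorname{conv}\mathcal Q$. Let $f$ be either*

- *the loss $\frac12\|w-w^*\|_H^2$, with $g^t=\nabla f(w^t)$, or*
- *the loss (3) for $\mathcal N(0,H)$ patches, with $g^t=\tilde\nabla f(w^t)$.*

*There are $\eta,\nu$ and $T\le CA^2J^4n^5$, not depending on $w^*$, such that with probability at least $1-CAJ2^{-n}$ over $w^*$, Algorithm 1 with $\bar y=0$ satisfies*

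$$\mathbb Ef(w^\tau)\le C_{a,A}\,\min_{w\in\mathcal Q}f(w).$$

In the least-squares case the optimum has order $\Delta^2n^{1-a}$. The projected teacher has mean loss $\Delta^2\operatorname{tr}H/24$, which for $a>1$ is larger by a factor of order $n^{a-1}$.

**Remark 2 (recurrence).** Run N-QUANT forever with fixed $\eta$. By Fatou's lemma, the bounds of Theorem 2 hold for $\mathbb E\liminf_tf(w^t)$ with $\mathcal E=n\eta\nu^2$. Since $\mathcal Q$ is finite, this lower limit is the loss of a point visited infinitely often.

Finally, Theorem 2 fails without noise.

**Proposition 2.** *Let $\mathcal Q=\{0,1\}^n$, $H=\mathbf 1\mathbf 1^\top+I/n$ and $f(w)=\frac12\|w-w^*\|_H^2$, with $w^*$ uniform on $[0,1]^n$. The following holds with probability tending to $1$ as $n\to\infty$. For every $y^0$, and all bounded positive steps with $\sum_t\eta_t=\infty$ and $\eta_{t+1}/\eta_t\to1$, QUANT with exact gradients satisfies*

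$$\liminf_{T\to\infty}\frac{\sum_{t<T}\eta_tf(w^t)}{\sum_{t<T}\eta_t}\ge\frac{n^2}{25}.$$

On this instance the projected teacher has mean loss $(n+1)/24$, and the floor of N-QUANT is $O(\log^7n)$ by Proposition 1(3).

## 4. Proof Sketch

The proof of Theorem 1 has two steps. We first bound the left side by the density of latent weights at the thresholds. We then show that the gradients cannot make this density large.

### 4.1 From Loss to Threshold Density

The dual averaging potential is linear between thresholds, so only threshold crossings contribute error.

**Lemma 4.** *For every $p\in\operatorname{conv}\mathcal Q$,*

$$\mathbb E\langle g^\tau,w^\tau-p\rangle\le\frac{D^2+2n\Delta^2}{\eta T}+\frac{C\sigma^2}{\eta}\,\mathbb EF_{4\sigma^2}(y^\tau).$$

### 4.2 Bounding the Threshold Density

Gradients do hold some weights at their thresholds, which is the oscillation seen by Long, Yin and Xin. To hold many weights there, they must cancel many independent noises. This is impossible if their recent sum has a short description. The next lemma makes this precise, with $\operatorname{Ent}$ denoting Shannon entropy. It uses entropy to bound a selection bias, as in Russo and Zou (2016).

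**Lemma 5.** *Let $y,x$ be random vectors, and let $\zeta\sim\mathcal N(0,rI)$ be independent of $y$, but not necessarily of $x$. Let $\delta>0$, and let $\hat x$ be a discrete random vector with $\|x-\hat x\|_\infty\le\delta\sqrt s$. With $s'=(1+\delta)((1+\delta)s+r)$,*

$$\mathbb EF_s(y+\zeta+x)\le e^{3\delta}\left[\mathbb EF_{s'}(y+x)+\Big(1+\frac\Delta{\sqrt s}\Big)\frac{\operatorname{Ent}(\hat x)}{\delta}\right].$$

Covers of $G$ provide the short descriptions.

**Lemma 6.** *There is a function $\kappa:(0,\infty)\to(0,1]$ with*

$$\kappa(\lambda\varepsilon)\le\max(\lambda,1/\lambda)^{1/6}\kappa(\varepsilon)\ \ \text{ for all }\lambda,\varepsilon>0,\qquad \int_0^\infty\kappa(\varepsilon)\frac{d\varepsilon}\varepsilon=12, \tag{4}$$

*and the following property. If $\varepsilon,\rho>0$ and $\mathbb E\|x\|_G^2\le\rho^2$, there is a discrete $\hat x$ with $\|x-\hat x\|_\infty\le\varepsilon\rho$ and $\operatorname{Ent}(\hat x)\le C\,\Gamma(G)\kappa(\varepsilon)^3/\varepsilon$.*

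We apply Lemma 5 repeatedly, removing from $y^\tau$ the noise of the last $3,15,63,\dots$ steps while keeping all gradient steps. Conditioning at geometric time lags is familiar from regularization by noise (Davie, 2007; Lê, 2020). The weights $\kappa$ keep the product of the factors $e^{3\delta}$ bounded, however many scales there are.

**Lemma 7.** *Under the hypotheses of Theorem 1, $\ \mathbb EF_{4\sigma^2}(y^\tau)\le C\big(n+\eta\Delta\Gamma(G)R/\sigma^2\big)$.*

Substituting Lemma 7 into Lemma 4 and using $\sigma^2/\eta=\eta\nu^2$ proves Theorem 1.

## 5. Concluding Remarks

With gradient noise, straight-through training arranges for rounding errors to cancel almost as well as any algorithm can guarantee. It does so using only coordinatewise rounding and gradients at quantized points.

Several questions remain. Theorem 1 applies to any architecture, but turning it into a loss bound requires convexity or an inequality like that of Lemma 2. We do not have such an inequality for deep networks trained end to end. We also do not know whether the logarithms in Proposition 1(1) reflect the algorithm or only our analysis. The constants are large, and we have not tested the method experimentally.

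## Appendix

### Proof of Lemma 1

Let $S$ attain $\operatorname{herdisc}(G)$. Take $\mathcal Q_j=\{\pm\Delta/2\}$ for $j\in S$ and $\mathcal Q_j=\{0\}$ otherwise. The loss $f(w)=\max_{g\in G}\langle g,w\rangle$ has $f_{\min}=f(0)=0$ and the stated minimum on $\mathcal Q$. For $G=G_H$ this function is $\|w\|_H$, and we use $\frac12\|w\|_H^2$. ∎

### Proof of Lemma 2

By symmetry, the independent variables $\mathbf 1\{\langle Z_i,w\rangle>0\}-\mathbf 1\{\langle Z_i,w^*\rangle>0\}$ have mean $0$ and second moment $2P$. All cross terms between patches therefore vanish. With $\Omega=\{\langle x,w\rangle>0\ge\langle x,w^*\rangle\}$, this gives

$$f(w)=\|v\|^2P,\qquad g=\|v\|^2\,\mathbb E[x\mathbf 1_\Omega].$$

The bound on $\|g\|_\infty$ follows from Cauchy–Schwarz.

For $\|u\|_H=1$, the variable $X=\langle x,u\rangle$ is log-concave with mean $0$ and variance $1$. Its density is at most $1$, and $\mathbb P(|X|>t)\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5). Hence

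$$\frac{P^2}4=\int_0^\infty(P-2t)_+\,dt\ \le\ \mathbb E\big[|X|\mathbf 1_\Omega\big]\ \le\ \int_0^\infty\min(P,e^{1-t})\,dt\le CP\log\frac2P .$$

The upper bound, maximized over $u$, bounds $\|g\|_{H^{-1}}$. The lower bound with $u=w^*/\|w^*\|_H$ bounds $\langle g,w-w^*\rangle$, because $\langle x,w-w^*\rangle\ge|\langle x,w^*\rangle|$ on $\Omega$.

For Gaussian $x$, the event $\Omega$ says that the standard Gaussian vector $H^{-1/2}x$ lies in a wedge whose opening $\theta$ is the stated angle. Polar integration gives $P=\theta/2\pi$ and $\|g\|_{H^{-1}}=\|v\|^2\sin(\theta/2)/\sqrt{2\pi}$, as in Long, Yin and Xin. ∎

### Proof of Lemma 3

The map $q_j$ is within $\Delta/2$ of the projection onto the interval $\operatorname{conv}\mathcal Q_j$, which is $1$-Lipschitz. So $\mu_j(I)\le|I|+\Delta$ for every open interval $I$. Integrating over the level sets of $\varphi_s$ gives $\mu_j*\varphi_s\le1+\Delta\varphi_s(0)\le1+\Delta/\sqrt s$.

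For real $u,a$ we have $(u+a)^2\ge u^2/(1+\delta)-a^2/\delta$. If $|a|\le\delta\sqrt s$, this yields

$$\varphi_s(u+a)\le\sqrt{1+\delta}\,e^{\delta/2}\varphi_{(1+\delta)s}(u)\le e^\delta\varphi_{(1+\delta)s}(u).$$

Integrate against $\mu_j$ and sum over $j$. ∎

### Proof of Lemma 4

Define

$$\Phi(y)=\sum_j\int_{p_j}^{y_j}(q_j(u)-p_j)\,du .$$

For $u\ge p_j$ the integrand is at least $-\Delta/2$, and for $u\ge p_j+\Delta$ it is nonnegative. The case $u\le p_j$ is symmetric, so $\Phi\ge-n\Delta^2/2$. Also $|q_j(u)-p_j|\le|u-p_j|+\Delta/2$, so $\Phi(y)\le\|y-p\|^2+n\Delta^2/8$. Therefore

$$\mathbb E\Phi(y^0)-\mathbb E\Phi(y^T)\le D^2+2n\Delta^2. \tag{5}$$

Since $q_j$ is a nondecreasing step function, for all $y,z\in\mathbb R^n$,

$$\Phi(y+z)\le\Phi(y)+\langle\mathrm{proj}_{\mathcal Q}(y)-p,z\rangle+\sum_j\int\big(|z_j|-|b-y_j|\big)_+\,\mu_j(db).$$

Take $y=y^t$ and $z=-\eta g^t-\sigma\xi^t$, so that $|z_j|\le\sigma(1+|\xi^t_j|)$. For $r\ge0$, the Gaussian tail bound gives

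$$\mathbb E\big(\sigma(1+|\xi_j^t|)-r\big)_+\le C\sigma e^{-r^2/(8\sigma^2)}\le C\sigma^2\varphi_{4\sigma^2}(r).$$

As $\xi^t$ is centered and independent of $y^t$,

$$\mathbb E\Phi(y^{t+1})\le\mathbb E\Phi(y^t)-\eta\,\mathbb E\langle g^t,w^t-p\rangle+C\sigma^2\,\mathbb EF_{4\sigma^2}(y^t).$$

Sum over $t<T$, use (5), and divide by $\eta T$. ∎

### Proof of Lemma 5

Put $s_1=(1+\delta)s$ and $b=1+\Delta/\sqrt s$. Fix $a\in\mathbb R^n$. Given $y$, the quantity $F_{s_1}(y+\zeta+a)$ is a sum of independent variables in $[0,b]$, and its mean is $F_{s_1+r}(y+a)$.

For a variable $X\in[0,b]$, convexity gives

$$\mathbb Ee^{\delta X/b}\le1+(e^\delta-1)\,\mathbb EX/b\le\exp(\delta e^\delta\,\mathbb EX/b).$$

Hence the bounded random variable

$$Z(a)=\frac\delta b\Big[F_{s_1}(y+\zeta+a)-e^\delta F_{s_1+r}(y+a)\Big]$$

satisfies $\mathbb Ee^{Z(a)}\le1$.

Let $\pi(a)=\mathbb P(\hat x=a)$. Whatever the dependence between $\hat x$ and $(y,\zeta)$,

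$$\mathbb E\big[\pi(\hat x)e^{Z(\hat x)}\big]\le\sum_a\pi(a)\,\mathbb Ee^{Z(a)}\le1 .$$

By Jensen's inequality, $\mathbb EZ(\hat x)\le-\mathbb E\log\pi(\hat x)=\operatorname{Ent}(\hat x)$. That is,

$$\mathbb EF_{s_1}(y+\zeta+\hat x)\le e^\delta\,\mathbb EF_{s_1+r}(y+\hat x)+b\operatorname{Ent}(\hat x)/\delta .$$

Finally, Lemma 3 gives $F_s(y+\zeta+x)\le e^\delta F_{s_1}(y+\zeta+\hat x)$ and $F_{s_1+r}(y+\hat x)\le e^\delta F_{s'}(y+x)$. ∎

### Proof of Lemma 6

Write $\Gamma=\Gamma(G)$ and $\alpha(u)=(u\log N(G,u))^{1/3}$. Define

$$\kappa(\varepsilon)=\Gamma^{-1/3}\int_0^\infty\alpha(u)\min(u/\varepsilon,\varepsilon/u)^{1/6}\,\frac{du}u .$$

Then $0<\kappa\le1$, and (4) follows from the form of the kernel and Fubini's theorem. Since $\alpha(u)\ge2^{-1/3}\alpha(\varepsilon)$ on $[\varepsilon/2,\varepsilon]$, we have $\log N(G,\varepsilon)\le C\Gamma\kappa(\varepsilon)^3/\varepsilon$ for all $\varepsilon$. Combined with (4), this gives, for every $\lambda>0$,

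$$\log N(G,\varepsilon/\lambda)\le CB\max(\lambda^{1/2},\lambda^{3/2}),\qquad B:=\Gamma\kappa(\varepsilon)^3/\varepsilon . \tag{6}$$

By scaling, assume $\rho=1$. Put $m=M/\varepsilon$, and let $I$ be the least integer $i\ge0$ with $\|x\|_G\le2^i/m$. For each $i$, fix a cover of $(2^i/m)G$ by $N(G,2^{-i}M)$ cubes of radius $\varepsilon$. Let $\hat x$ be the center of the first cube in the $I$-th cover that contains $x$. Then

$$\operatorname{Ent}(\hat x)\le\operatorname{Ent}(I)+\mathbb E\log N(G,2^{-I}M).$$

If $I=0$, the logarithm vanishes. If $I\ge1$, then $2^{-I}M>\varepsilon/(2\|x\|_G)$. By (6) and $\mathbb E\|x\|_G^2\le1$, the second term is at most $CB$.

For the first term, Markov's inequality gives $\mathbb P(I\ge i)\le\min(1,m^24^{1-i})$ for $i\ge1$. Let $\gamma\in\{\frac14,\frac34\}$. Use $-u\log u\le Cu^\gamma$ for the atoms $i\ge1$, and $-u\log u\le1-u$ for the atom $i=0$. This gives $\operatorname{Ent}(I)\le Cm^{2\gamma}$, so

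$$\operatorname{Ent}(I)\le C\min(m^{1/2},m^{3/2}).$$

Now take $\lambda=2/m$ in (6). Since $N(G,M/2)\ge2$, we get $\min(m^{1/2},m^{3/2})\le CB$. ∎

### Proof of Lemma 7

We may assume $R>0$. Choose the integer $K\ge0$ with $\Delta/2<2^K\sigma\le\Delta$, and put $h_k=4^k-1$.

*Negative times.* Since $h_K\sigma^2\le\Delta^2$, we may generate $y^0$ as follows. Draw

$$y^{-h_K}\sim\mathcal N\big(\bar y+\eta h_Kg^\circ,\ (\Delta^2-h_K\sigma^2)I\big),$$

and run N-QUANT for $-h_K\le t<0$ with $g^t=g^\circ$ and fresh noise. This leaves the law of the run from time $0$ unchanged.

*Removing noise.* For $0\le k\le K$, let

$$x^k=-\eta\sum_{i=1}^{h_k}g^{\tau-i},\qquad z^k=y^{\tau-h_k}+x^k .$$

Then $z^0=y^\tau$, and for $k\ge1$,

$$z^{k-1}=y^{\tau-h_k}+\zeta^k+x^k,\qquad \zeta^k=-\sigma\sum_{i=h_{k-1}+1}^{h_k}\xi^{\tau-i}.$$

Given $\tau$, the vector $\zeta^k$ is independent of $y^{\tau-h_k}$ and has law $\mathcal N(0,r_kI)$, where $r_k=3\cdot4^{k-1}\sigma^2$. This law does not depend on $\tau$, so the independence also holds unconditionally.

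For each $1\le i\le h_K$ we have $\mathbb E\|g^{\tau-i}-g^\circ\|_G^2\le R^2$, because negative times contribute zero. Minkowski's inequality gives

$$\mathbb E\|x^k+\eta h_kg^\circ\|_G^2\le\rho_k^2,\qquad \rho_k:=\eta4^kR .$$

*Choice of accuracies.* Put $d_k=2^{k-1}\sigma$. By (4), $\log(\varepsilon/\kappa(\varepsilon))$ has difference quotients in $[\frac56,\frac76]$ as a function of $\log\varepsilon$. So there is a unique $\varepsilon_k$ with $\varepsilon_k/\kappa(\varepsilon_k)=d_k/\rho_k$. Set $\delta_k=\kappa(\varepsilon_k)$, so that $\varepsilon_k\rho_k=\delta_kd_k$.

The ratio $d_k/\rho_k$ halves with each $k$. Hence $\log(\varepsilon_k/\varepsilon_{k+1})\ge\frac67\log2>\frac12$, and the intervals $[\varepsilon_k,e^{1/2}\varepsilon_k]$ are disjoint. On the $k$-th interval, $\kappa\ge e^{-1/12}\delta_k$. By (4),

$$\sum_{k=1}^K\delta_k\le24e^{1/12}. \tag{7}$$

*Recursion.* Let $s_0=4\sigma^2$ and $s_k=(1+\delta_k)((1+\delta_k)s_{k-1}+r_k)$. By induction $s_k\ge4^k\sigma^2$, so $\sqrt{s_{k-1}}\ge d_k$.

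Apply Lemma 6 to $x^k+\eta h_kg^\circ$ and subtract the constant vector again. We obtain $\hat x^k$ with

$$\|x^k-\hat x^k\|_\infty\le\delta_k\sqrt{s_{k-1}},\qquad \operatorname{Ent}(\hat x^k)\le C\Gamma(G)\delta_k^3/\varepsilon_k .$$

Since $d_k\le\Delta$, the additive term in Lemma 5 is at most

$$\frac{2\Delta}{d_k}\cdot\frac{C\Gamma(G)\delta_k^2}{\varepsilon_k}=2C\Delta\Gamma(G)\,\delta_k\frac{\rho_k}{d_k^2}=8C\,\delta_k\,\frac{\eta\Delta\Gamma(G)R}{\sigma^2}.$$

Lemma 5 therefore gives

$$\mathbb EF_{s_{k-1}}(z^{k-1})\le e^{3\delta_k}\left[\mathbb EF_{s_k}(z^k)+C\delta_k\frac{\eta\Delta\Gamma(G)R}{\sigma^2}\right].$$

Iterate over $k=1,\dots,K$ and use (7). At the last scale $\sqrt{s_K}\ge\Delta/2$, so $F_{s_K}\le3n$ by Lemma 3. This proves Lemma 7, and with it Theorem 1. ∎

### Proof of Theorem 2

Let $p$ minimize $f$ on $\operatorname{conv}\mathcal Q$. For (a), convexity gives $\mathbb Ef(w^\tau)-f(p)\le\mathbb E\langle g^\tau,w^\tau-p\rangle$. Apply Theorem 1 with $g^\circ=0$ and $R=1$.

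For (b), a convex $H$-smooth function satisfies

$$f(w)-f(p)\le\langle\nabla f(w),w-p\rangle-\tfrac12\|\nabla f(w)-\nabla f(p)\|_{H^{-1}}^2 .$$

This is Theorem 2.1.5 of Nesterov (2004) after a linear change of variables. Take $g^\circ=\nabla f(p)$ and

$$R^2=\mathbb E\|g^\tau-g^\circ\|_{H^{-1}}^2\le\mathbb E\|\nabla f(w^\tau)-g^\circ\|_{H^{-1}}^2+V^2 .$$

Theorem 1 gives

$$\mathbb Ef(w^\tau)-f(p)\le C\Delta\Gamma(H)R-R^2/2+V^2/2+C\mathcal E .$$

Maximize the right side over $R$. ∎

### Proof of Proposition 1

*Part 1.* A set $S\subseteq[n]$ is *$\gamma$-shattered* if there are levels $b_j$ such that each $\chi\in\{\pm1\}^S$ admits a $g^\chi\in G$ with $\chi_j(g_j^\chi-b_j)\ge\gamma$ for all $j\in S$. We use the covering bound of Alon et al. (1997): if $0<\varepsilon<M$ and $d\ge1$ bounds the size of all $(\varepsilon/4)$-shattered sets, then

$$\log N(G,\varepsilon)\le Cd\log^2(2nM/\varepsilon).$$

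Write $h=\operatorname{herdisc}(G)$. Singletons show that $h\ge M$. If $S$ is $(\varepsilon/4)$-shattered, then for every $\chi$ the point $g=(g^\chi-g^{-\chi})/2\in G$ has $\sum_{j\in S}\chi_jg_j\ge\varepsilon|S|/4$. Hence $|S|\le4h/\varepsilon$.

It follows that $\varepsilon\log N(G,\varepsilon)\le Ch\log^2(2n)$ on $[M/n,M)$. For $\varepsilon<M/n$, use $\log N(G,\varepsilon)\le n\log(2M/\varepsilon)$. Integrating,

$$\Gamma(G)^{1/3}\le C\log(2n)\big(h\log^2(2n)\big)^{1/3}+C\big(M\log(2n)\big)^{1/3},$$

which proves part 1.

*A summation rule.* Let $k$ range over the powers of two in $[1,n]$, the largest being $\bar k$. Suppose $\log N(G,\varepsilon_k)\le m_k$, where $\varepsilon_1\ge M$, $m_k\ge k$ and $m_{2k}\le2m_k$. Then

$$\Gamma(G)^{1/3}\le C\sum_k(m_k\varepsilon_k)^{1/3}. \tag{8}$$

Indeed, let $\varepsilon<M$. If $\varepsilon<\varepsilon_{\bar k}$, subdividing cubes gives

$$\log N(G,\varepsilon)\le m_{\bar k}+n\log(2\varepsilon_{\bar k}/\varepsilon)\le Cm_{\bar k}\log(2\varepsilon_{\bar k}/\varepsilon).$$

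Otherwise $\varepsilon_{2k}\le\varepsilon<\varepsilon_k$ for some $k$, and then $\log N(G,\varepsilon)\le2m_k$. Integrating each bound over $(0,\varepsilon_k)$, for the corresponding $k$, proves (8).

*Part 2.* We use Maurey's empirical method. Each $g\in G$ is the mean of a random element of $\{\pm a_i\}$. Let $\hat g$ be the average of $k$ independent copies, and put $\varepsilon_k^2=2\log(2n/k)/k$. By Hoeffding's inequality,

$$\mathbb E\sum_j\big\lfloor|g_j-\hat g_j|/\varepsilon_k\big\rfloor\le2n\sum_{l\ge1}\Big(\frac k{2n}\Big)^{l^2}\le2k .$$

So $g$ is within $\varepsilon_k$ in $\ell_\infty$ of some $\hat g+\varepsilon_kz$ with $z\in\mathbb Z^n$ and $\|z\|_1\le2k$. There are at most $(3en/k)^k$ values of $\hat g$ and at most $(2en/k)^{2k}$ values of $z$. Thus (8) applies with $m_k=3k\log(3en/k)$, and its sum is at most $Cn^{1/6}$.

*Parts 3 and 4.* We use the Gaussian shift argument of Kuelbs and Li (1993). Write $G_H=\{Wx:\|x\|\le1\}$, where the $i$-th column of $W$ is $\sqrt{\lambda_i}$ times the $i$-th eigenvector. Put

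$$S_k=\frac An\sum_i\min(i,k)\lambda_i,\qquad r_k=\frac1k\sqrt{2S_k\log(2n/k)},\qquad U=\{x:\|Wx\|_\infty\le r_k\}.$$

Let $\gamma=\mathcal N(0,I/k)$ and $\gamma'=\mathcal N\big(0,\operatorname{diag}(\min(i,k)/k^2)\big)$. Under $\gamma'$, each coordinate of $Wx$ has variance at most $S_k/k^2$. It therefore exceeds $r_k$ in absolute value with probability at most $k/(2n)$.

Šidák's (1967) inequality says that a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. It gives $\gamma'(U)\ge(1-\frac k{2n})^n\ge e^{-k}$.

The density of $\gamma$ is at least $\prod_{i\le k}(i/k)^{1/2}\ge e^{-k/2}$ times that of $\gamma'$. Since $U$ is symmetric, $\gamma(x+U)\ge e^{-k\|x\|^2/2}\gamma(U)$. Together these give $\gamma(x+U)\ge e^{-2k}$ whenever $\|x\|\le1$.

Points whose images under $W$ are more than $2r_k$ apart in $\ell_\infty$ give disjoint translates of $U$. A maximal such family shows that $\log N(G_H,2r_k)\le2k$. Also $M^2\le S_1\le(2r_1)^2$. So (8) yields

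$$\Gamma(H)^{1/3}\le C\sum_k\big(S_k\log(2n/k)\big)^{1/6}.$$

Since $i\sqrt{\lambda_i}\le\operatorname{tr}H^{1/2}$, we have $S_k\le A(\operatorname{tr}H^{1/2})^2/n$, which proves part 3. For a power law, the inequality $\min(i,k)\le k^{1-a/2}i^{a/2}$ gives

$$S_k\le C_aA^2n^{1-a}(k/n)^{1-a/2}.$$

Summing over the powers of two proves part 4. ∎

### Proof of Theorem 3

Let $\bar P^2=\mathbb EP(w^\tau)^2$. Then $\bar P\le\frac12$ and $\mathbb Ef(w^\tau)\le\|v\|^2\bar P$, so we may assume $\bar P\ge\beta$.

The function $u\log(2/u)$ increases on $[0,\frac12]$. Hence $P\log(2/P)\le(P+\bar P)\log(2/\bar P)$ for all $P\in[0,\frac12]$. By Lemma 2, Theorem 1 applies with $G=G_H$, $g^\circ=0$, $p=w^*$ and $R=C\|v\|^2\bar P\log(2/\bar P)$.

Lemma 2 also bounds the left side of Theorem 1 from below by $\frac14\|v\|^2\|w^*\|_H\bar P^2$. After division,

$$\bar P^2\le C\beta\bar P\log(2/\bar P)+C\beta^2 .$$

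Since $\bar P\ge\beta$, this gives $\bar P\le C\beta\log(2/\beta)$. For Gaussian patches the same argument works with $R=C\|v\|^2\bar P$. ∎

### Proof of Corollary 1

Put $r=\Delta A^{-1/2}n^{(1-a)/2}/72$ and $L=\sqrt{An}\,J\Delta$, so that $\|w^*\|_H\le L$.

*Lower bound on the optimum.* Fix $w\in\mathcal Q$. The points of $H$-norm at most $L$ that lie within $H$-distance $r$ of the line $\mathbb Rw$ are covered by at most $2L/r+1\le CAJn$ balls of $H$-radius $2r$. Since $\det H\ge(A^{-1}n^{-a})^n$, each ball has volume at most

$$(\det H)^{-1/2}(2r)^n(2\pi e/n)^{n/2}\le(\Delta/8)^n .$$

There are $J^n$ choices of $w$, and $\operatorname{conv}\mathcal Q$ has volume $((J-1)\Delta)^n$. So with probability at least $1-CAJn4^{-n}$, the teacher is at $H$-distance at least $r$ from every such line.

On this event, the least-squares optimum is at least $r^2/2$. For the network, the angle in Lemma 2 is at least $r/\|w^*\|_H$, so the optimum is at least $\|v\|^2r/(2\pi\|w^*\|_H)$.

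*Upper bound.* Take $\nu=A\sqrt nJ\Delta$ for least squares and $\nu=\|v\|^2\sqrt A$ for the network. By (2), $\mathcal E\le C\nu nJ\Delta/\sqrt T$. A suitable $T\le CA^2J^4n^5$ thus gives $\mathcal E\le\Delta^2n^{1-a}$ in the first case and $\mathcal E\le\|v\|^2\Delta^2n^{1-a}/L$ in the second.

Now use Proposition 1(4). For least squares, Theorem 2(b) gives $\mathbb Ef(w^\tau)\le C_{a,A}r^2$. For the network, Theorem 3 with $\beta=C_{a,A}r/\|w^*\|_H$ gives $\mathbb Ef(w^\tau)\le C_{a,A}\|v\|^2r/\|w^*\|_H$. ∎

### Proof of Proposition 2

Write $m=w^*$, $e^t=w^t-m$ and $u^t=y^t-\frac12\mathbf 1$. Then $w_j^t=\mathbf 1\{u_j^t\ge0\}$ and

$$u_j^{t+1}=u_j^t-\eta_t\big(\mathbf 1^\top e^t+e_j^t/n\big). \tag{9}$$

Almost surely the $m_j$ are distinct and lie in $(0,1)$. Let $L=\lfloor n^{1/4}\rfloor$. Each $l\,\mathbf 1^\top m$ with integer $l\ge1$ is uniform modulo $1$. So with probability at least $1-2L(L+5)/n$,

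$$\operatorname{dist}(l\,\mathbf 1^\top m,\mathbb Z)>(L+5)/n\qquad(1\le l\le L). \tag{10}$$

Fix $n$ and such an $m$. All time averages below are weighted by $\eta_t$.

*Step 1: the average of $w^t$ tends to $m$.* We have $\langle u^t,e^t\rangle\ge c\|u^t\|_1$ for some $c=c(m)>0$, and

$$\|u^{t+1}\|_{H^{-1}}^2=\|u^t\|_{H^{-1}}^2-2\eta_t\langle u^t,e^t\rangle+\eta_t^2\|e^t\|_H^2 .$$

The steps are bounded, so this norm decreases whenever $u^t$ is large. Thus $u^t$ is bounded, and so is $\sum_{t<T}\eta_te^t=H^{-1}(u^0-u^T)$.

*Step 2: the latent weights become nearly ordered.* Let $m_i>m_j$ and $d_t=u_i^t-u_j^t$. By (9), $d_{t+1}-d_t\ge-\eta_t/n$ always, and $d_{t+1}-d_t\ge\eta_t(m_i-m_j)/n$ when $d_t<0$. Hence $d_t\ge0$ infinitely often.

Since $\eta_{t+1}/\eta_t\to1$, each sufficiently late negative excursion lasts at most $\lceil2/(m_i-m_j)\rceil$ steps, during which $\eta_t$ changes by at most a factor $2$. So $d_t\ge-2\eta_t/n$ for all large $t$. For such $t$, the event $w_i^t=0$, $w_j^t=1$ forces $|u_j^t|\le2\eta_t/n$. Call a time *$j$-critical* if this last inequality holds.

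*Step 3: critical times are rare.* Suppose $t$ and $t+l$ are both $j$-critical, with $1\le l\le L$. Sum (9) over these $l$ steps and divide by $\eta_t$. Since each $\mathbf 1^\top w^s$ is an integer,

$$\operatorname{dist}(l\,\mathbf 1^\top m,\mathbb Z)\le(L+4)/n+o(1)\qquad(t\to\infty).$$

For large $t$ this contradicts (10). So the $j$-critical times have weighted upper density at most $1/L$.

*Conclusion.* By Steps 1–3, the average of $w_i^tw_j^t$ has lower limit at least $\min(m_i,m_j)-1/L$, for all $i,j$. Since $f(w^t)\ge\frac12(\mathbf 1^\top e^t)^2$, the average loss has lower limit at least

$$\frac12\sum_{i,j}\big(\min(m_i,m_j)-m_im_j\big)-\frac{n^2}{2L}.$$

After division by $n^2$, this converges in probability to $\frac12(\frac13-\frac14)=\frac1{24}$, which proves the claim. Every random rounding with mean $m$ has $\mathbb Ew_iw_j\le\min(m_i,m_j)$, so to leading order no unbiased rounding is worse. ∎
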